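# The Value of Feedback for Nudging under Social Influence: Sharp Bounds for Congestion Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much feedback can improve on constant nudging in the randomized Friedkin–Johnsen model of Ravazzi, Breschi, Frasca, Dabbene and Tanelli, where imitation occurs with probability $\alpha$ at each step and choices are binary. We assume that disturbances keep the inclinations in $[0,1]$ and that choices are independent given the inclinations.

For quadratic congestion costs, no causal policy reduces the long-run loss of the best constant policy by a factor larger than 4, even if it observes the hidden inclinations. For congestion costs of integer degree $p$, the factor is $p^p$. These constants are best possible. As $\alpha\uparrow1$, we construct networks on which a policy that sees only binary choices beats every open-loop schedule by a factor approaching $p^p$. At $\alpha=1$, the worst-case factor drops to the $p$-th Bell number, which is 2 in the quadratic case.

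For general positive definite quadratic weights, the factor is at most 5 if the entries are nonnegative, and can be arbitrarily large otherwise. Finally, under congestion costs, designs that use mean inclinations alone can lose an unbounded factor.

## 1 Introduction

A city that wants fewer people to drive to work can offer each commuter a fixed discount on bike sharing. It can also watch what commuters do and revise the discounts every morning. The second option is harder to run, so one would like to know in advance how much it can possibly gain.

Ravazzi, Breschi, Frasca, Dabbene and Tanelli [1] provide a setting in which this question is precise. In their extension of the Friedkin–Johnsen model [2], agents imitate their neighbors only on random days. A policymaker shifts individual biases under a budget and sees only binary choices. They propose an optimal constant policy, the MBCCP, and a model predictive controller (MPC), and their simulations favor the latter. This leaves open how far either design is from the best feedback policy.

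**Contribution.** We answer this question for *congestion costs*, which are nonnegative combinations of powers of the numbers of non-adopters in given groups. Under Assumptions 1–3 below, we prove the following.

- For degree $p$, the best constant policy is within a factor $p^p$ of every causal policy in long-run average loss (Theorem 1). The factor does not depend on the network, its size, the budget or $\alpha$. A convex program yields a constant policy with this guarantee.
- No smaller constant holds for all $\alpha$. This remains true if the feedback sees only binary choices and is compared with all time-varying open-loop schedules (Theorem 2).
- For $\alpha=1$, the sharp factor is the Bell number (Proposition 1). Thus, for quadratic congestion, an arbitrarily small probability of skipping imitation raises the worst-case factor from 2 to nearly 4.
- For the loss of [1] with a general positive definite weight $Q$, the factor is at most 5 if $Q$ has nonnegative entries. No finite factor covers all $Q$ (Proposition 2).
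- For each $\alpha\in(0,1)$, the mean-based quadratic program of [1], and the oracle MPC built on it, can be arbitrarily worse than a constant policy under quadratic congestion (Proposition 3).

**Outline.** Section 2 presents the model. Section 3 proves the upper bounds, and Section 4 constructs the matching networks. Section 5 examines the role of the modeling and design choices, and Section 6 lists what remains open.

**Notation and useful facts.** Vector inequalities are entrywise, $\mathbf 1_S$ is the indicator vector of $S$, and $\|w\|_Q^2=w^\top Qw$. The diagonal part of $Q$ is $[Q]$. For a scalar random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

Let $M_p(h)$ be the $p$-th moment of a Poisson variable with mean $h$. The coefficient of $h^k$ in $M_p$ counts the partitions of $p$ points into $k$ blocks, and $\mathrm{Bell}_p=M_p(1)$.

We will use the following fact, which holds because $N^k\ge N$ for integers $N\ge0$ and $k\ge1$.

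**(F)** Let $c$ be a polynomial with nonnegative coefficients. Among random vectors with independent nonnegative integer entries and prescribed means in $[0,1]$, the Bernoulli vector minimizes the expectation of $c$.

## 2 A framework for comparing nudging policies

The hidden inclinations of $n$ agents start from a fixed $x(0)\in[0,1]^n$ and evolve as
$$
x(t+1)=\Lambda P(t)x(t)+(I-\Lambda)\big(\eta^0+\eta^{\rm nc}(t)+u(t)\big).
$$
Here $\Lambda$ is diagonal with entries $\lambda_v\in[0,1]$, $\eta^0$ is the bias, and $\eta^{\rm nc}(t)$ is a zero-mean disturbance. With probability $\alpha$, $P(t)$ equals a fixed row-stochastic matrix $P$, and we call $t$ a *meeting*. Otherwise $P(t)=I$. At every step the input lies in
$$
\mathcal U=\{u:\ 0\le u\le u^{\max},\ \mathbf 1^\top u\le\beta\}.
$$
In [1], $u^{\max}_v=1-\eta_v^0-2\sigma_v$, where $\sigma_v$ is the standard deviation of the disturbance.

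**Assumption 1 (Random factors).** The pairs $\omega(t)=(P(t),\eta^{\rm nc}(t))$ are i.i.d., and $0\le\eta^0+\eta^{\rm nc}(t)\le\mathbf 1-u^{\max}$ almost surely.

**Assumption 2 (Choices).** The choice of agent $v$ is $y_v(t)=1\{\upsilon_v(t)\le x_v(t)\}$. The variables $\upsilon_v(t)$ are uniform on $[0,1]$ and independent of each other and of $\omega$.

**Assumption 3 (Stability).** The matrix $\bar A=\Lambda\,\mathbb EP(t)$ is Schur stable.

The bound in Assumption 1 ensures that inclinations are probabilities. Assumption 2 makes explicit that choices are conditionally independent. For $\alpha>0$, Assumption 3 holds whenever every agent has a path to one with $\lambda_v<1$ [1, Proposition 1].

It is convenient to work with the *reluctances* $z=\mathbf 1-x$ and the *refusals* $w=\mathbf 1-y$. Put
$$
A(t)=\Lambda P(t),\qquad B=I-\Lambda,\qquad d(t)=\mathbf 1-\eta^0-\eta^{\rm nc}(t)-u(t)\ge0 .
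$$
Then $z(t+1)=A(t)z(t)+Bd(t)$. For fixed $t$, let $\Pi_k=A(t-1)\cdots A(t-k)$ and $\Pi_0=I$, so that
$$
z(t)=\sum_{k=0}^{t-1}\Pi_kB\,d(t-k-1)+\Pi_tz(0).\tag{1}
$$
Under a constant input $u$, Assumption 3 implies that $z(t)$ converges in distribution to the corresponding infinite series $z_\infty(u)$. This series is affine in $u$.

**Definition 1 (Policies).** A policy is *causal* if $u(t)\in\mathcal U$ is a function of $\omega(0),\dots,\omega(t-1)$, of $y(0),\dots,y(t)$, and of an independent random seed. Such a policy may in particular use $x(t)$. A *binary-feedback* policy uses only $y(0),\dots,y(t)$. A *schedule* is a deterministic sequence in $\mathcal U$.

The oracle MPC of [1, Policy 4] is a schedule, since it is driven by expected inclinations. Its version with estimated means is a binary-feedback policy.

Given a social cost $c$ and a positive definite $R$, the loss of a policy $\pi$ is
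$$
J(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[c(w(t))+\|u(t)\|_R^2\big].\tag{2}
$$
We write $J(u)$ for the loss of the constant policy $u$. When $c(w)=\|w\|_Q^2$, the minimizer of $J(u)$ over $\mathcal U$ is the MBCCP [1, Policy 2].

**Definition 2 (Congestion cost).** A congestion cost of degree $p$ has the form
$$
c(w)=\sum_S\sum_{k=1}^pa_{S,k}\,(\mathbf 1_S^\top w)^k,\qquad a_{S,k}\ge0,
$$
where $S$ ranges over groups of agents. Let $\Gamma_p(\alpha)$ be the supremum of $\min_{u\in\mathcal U}J(u)/J(\pi)$ over all instances with such a cost and meeting probability $\alpha$, and all causal $\pi$ with $J(\pi)>0$.

Since $w_v^2=w_v$, a diagonal $Q$ gives a cost of degree 1. Degree 2 corresponds to nonnegative combinations of the matrices $\mathbf 1_S\mathbf 1_S^\top$.

### 2.1 Novelty and relation to prior works

Predictive and constant incentives are also designed for related models in [3, 4]. We know of no earlier bound on the distance between constant policies and optimal feedback under congestion in the model of [1].

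Universal performance ratios for simple control designs were studied by Witsenhausen [5], while [6] computes bounds for individual instances. The paper [7] studies performance gaps when actions affect the observations. In [8], periodic inflows are shown not to beat constant ones in a deterministic positive system.

The closest mathematical results are two inequalities from probability.

The first is the decoupling inequality of de la Peña [9], whose sharp constant was established by Makarychev and Sviridenko [10]. It accounts for the randomness of the choices, and our result for $\alpha=1$ is an application of it.

The second is the dual Doob inequality of Burkholder, Davis and Gundy [11]. Lemma 1 adapts Garsia's argument for it [12], run backward in time, and this is where $p^p$ originates. The geometric weights in Section 4 are the familiar near-extremals of the Hardy and Doob inequalities.

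Two further steps are needed for a sharp result here. Applying the dual Doob inequality moment by moment to binary choices gives 5 for $p=2$ and 40 for $p=3$. Lemma 2 removes this excess for every $p$. The extremal behavior must then be realized using only convex combinations, one meeting process shared by all agents, a budget enforced at every step, and binary observations.

### 2.2 Illustrative scenario

Suppose that $w_v=1$ means that commuter $v$ drives, and let $S$ contain the commuters whose route uses a given road. If $N=\mathbf 1_S^\top w$ cars are present and each suffers a delay $a+a'N$, the total delay is $aN+a'N^2$. Summing over roads gives a congestion cost of degree 2. Higher degrees describe steeper delays.

Such costs penalize fluctuations of the traffic as well as its mean. A constant policy can reproduce the mean achieved by any feedback, so the value of feedback lies in reducing fluctuations.

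## 3 Constant control action versus feedback: upper bounds

Fix a causal policy $\pi$. We compare it with a schedule $\tilde u$ chosen in one of two ways.

- **(a)** Set $\tilde u(t)=\mathbb Eu(t)$.
- **(b)** Choose $T_j\to\infty$ along which the average in (2) tends to $J(\pi)$ and $T_j^{-1}\sum_{t<T_j}\mathbb Eu(t)$ has a limit $\bar u$. Set $\tilde u(t)=\bar u$.

Both schedules are feasible because $\mathcal U$ is convex and compact. Let $\tilde z$ be the trajectory under $\tilde u$, with the same initial state and the same $\omega$.

For bounded processes $X$ and $Y$, the notation $X\preceq Y$ means
$$
\text{(a) }\ \mathbb E[X(t)-Y(t)]\le0\ \text{ for all }t,\qquad
\text{(b) }\ \limsup_j\frac1{T_j}\sum_{t<T_j}\mathbb E[X(t)-Y(t)]\le0 ,
$$
in the respective case. Such relations can be added, chained and multiplied by nonnegative constants.

The first lemma expresses two limitations of feedback. It cannot foresee later meetings, and it cannot inject negative reluctance.

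**Lemma 1 (Backward comparison).** *Let $\Phi$ be a polynomial on $\mathbb R^n$ with nonnegative coefficients and $\Phi(0)=0$. Under Assumptions 1–3, in both cases,*
$$
\Phi(\tilde z)\preceq\nabla\Phi(\tilde z)^\top w .
$$

*Proof.* Fix $t$. Let $h_0,\dots,h_t$ be the terms of (1), in the order written, and let $\tilde h_0,\dots,\tilde h_t$ be those of $\tilde z(t)$. All are nonnegative, and $h_t=\tilde h_t$. Put $\zeta_k=\tilde h_0+\dots+\tilde h_k$ and $\zeta_{-1}=0$.

The gradient of $\Phi$ is entrywise nondecreasing on the nonnegative orthant. Hence
$$
\Phi(\tilde z(t))=\sum_{k=0}^t\big[\Phi(\zeta_k)-\Phi(\zeta_{k-1})\big]\le\sum_{k=0}^t\nabla\Phi(\zeta_k)^\top\tilde h_k
$$
and
$$
\nabla\Phi(\tilde z(t))^\top z(t)\ge\sum_{k=0}^t\nabla\Phi(\zeta_k)^\top h_k .
$$
For $k<t$, the vector $B\Pi_k^\top\nabla\Phi(\zeta_k)$ depends only on $\omega(t-k-1),\dots,\omega(t-1)$. It is therefore independent of $u(t-k-1)$. Call its expectation $g_{t,k}$. Subtracting the two displays and using $\mathbb E[w(t)\mid z(t),\tilde z(t)]=z(t)$ gives
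$$
\mathbb E\big[\Phi(\tilde z(t))-\nabla\Phi(\tilde z(t))^\top w(t)\big]\le\sum_{k<t}g_{t,k}^\top\big(\mathbb Eu(t-k-1)-\tilde u(t-k-1)\big).
$$
In case (a) the right side is zero.

In case (b), $g_{t,k}$ does not depend on $t>k$. Its entries are bounded by a constant times $\mathbf 1^\top\bar A^k\mathbf 1$, which is summable in $k$. For each fixed $k$, the time average of the $k$-th term tends to zero along $T_j$. Dominated convergence completes the proof. ∎

The second lemma uses the fact that a nonzero number of refusals is at least one.

**Lemma 2 (An inequality for counts).** *For an integer $p\ge1$, let $\Psi_p(h)=(p-1)[(h+p/2)^p-(p/2)^p]$. For every real $h\ge0$ and integer $N\ge0$,*
$$
N\big(M_p'(h)+\Psi_p'(h)\big)\le(pN)^p+\Psi_p(h).
$$

*Proof.* The cases $p=1$ and $N=0$ are immediate, so let $p\ge2$ and $N\ge1$.

The coefficient of $h^k$ in $h(h+1)\cdots(h+p-1)$ counts permutations of $p$ points with $k$ cycles. It is thus at least the coefficient of $h^k$ in $M_p$. The derivative of this product has leading coefficient $p$ and $p-1$ negative roots, placed symmetrically about $-(p-1)/2$. The AM–GM inequality then gives
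$$
M_p'(h)\le p\big(h+(p-1)/2\big)^{p-1}.
$$
Put $\theta=h/p+1/2$, and define
$$
\delta(\theta)=\theta^{p-1}-\Big(\theta-\frac1{2p}\Big)^{p-1},\qquad Y(a)=a^p-pa\theta^{p-1}+(p-1)\theta^p .
$$
On $a\ge0$, the function $Y$ is convex with minimum $Y(\theta)=0$. Since $(p-1)2^{-p}\le1/4$,
$$
M_p'+\Psi_p'\le p^p\big[p\theta^{p-1}-\delta(\theta)\big],\qquad \Psi_p\ge p^p\big[(p-1)\theta^p-\tfrac14\big].
$$
It therefore suffices to show that $Y(N)+N\delta(\theta)\ge1/4$.

For $p=2$ this holds because $\delta\equiv1/4$. For $p\ge3$, Bernoulli's inequality gives
$$
\Big(1+\frac1{2p-1}\Big)^{p-1}\ge\Big(1+\frac{p-1}{2(2p-1)}\Big)^2\ge\frac{36}{25},
$$
so $\delta(1)\ge\delta_0:=11/36$. As $\delta$ is nondecreasing, this settles the case $\theta\ge1$.

If $\theta\le1$, then $Y(N)\ge Y(1)$ and $\delta(\theta)\ge\delta(1)\theta^{p-1}$. Consequently,
$$
\begin{aligned}
Y(N)+N\delta(\theta)&\ge Y(1)+\delta_0\theta^{p-1}\\
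&=1-(1-\delta_0/p)^p+Y(1-\delta_0/p)\ \ge\ 1-e^{-11/36}>\tfrac14 .
\end{aligned}
$$
This proves the claim. ∎

Replacing the refusals by independent Poisson variables with means $z_v$ turns a congestion cost and a quadratic cost, respectively, into
$$
\bar c(z)=\sum_{S,k}a_{S,k}M_k(\mathbf 1_S^\top z),\qquad \bar c(z)=\|z\|_Q^2+\sum_vQ_{vv}z_v .
$$
Define $\bar J(u)=\mathbb E\,\bar c(z_\infty(u))+\|u\|_R^2$.

**Theorem 1 (Limit on the value of feedback).** *Let Assumptions 1–3 hold. Set $\rho=p^p$ if $c$ is a congestion cost of degree $p$. Alternatively, set $\rho=5$ if $c(w)=\|w\|_Q^2$ with $Q$ positive semidefinite and entrywise nonnegative. For every causal policy $\pi$, the following hold.*

1. *At every time $t$, the expected stage loss of the schedule $\mathbb Eu(\cdot)$ is at most $\rho$ times that of $\pi$.*
2. *The constant input $\bar u$ of case (b) satisfies $J(\bar u)\le\bar J(\bar u)\le\rho J(\pi)$.*

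*Proof.* We first show that $\bar c(\tilde z)\preceq\rho\,c(w)$ in both cases (a) and (b).

For a congestion cost, fix $S$ and $k\le p$, and put $H=\mathbf 1_S^\top\tilde z$ and $N=\mathbf 1_S^\top w$. Apply Lemma 1 to $\Phi(z)=(M_k+\Psi_k)(\mathbf 1_S^\top z)$, and then Lemma 2:
$$
M_k(H)+\Psi_k(H)\preceq N\big(M_k'(H)+\Psi_k'(H)\big)\le k^kN^k+\Psi_k(H).
$$
Cancel $\Psi_k(H)$ and sum with weights $a_{S,k}$.

For a nonnegative $Q$, Lemma 1 and positive semidefiniteness give
$$
\|\tilde z\|_Q^2\preceq2\tilde z^\top Qw\le\tfrac12\|\tilde z\|_Q^2+2\|w\|_Q^2 ,
$$
so $\|\tilde z\|_Q^2\preceq4\|w\|_Q^2$. Lemma 1 also gives $\sum_vQ_{vv}\tilde z_v\preceq\sum_vQ_{vv}w_v\le\|w\|_Q^2$. Adding the two bounds yields the factor 5.

For the effort, convexity gives $\|\tilde u\|_R^2\le\|u\|_R^2+2\tilde u^\top R(\tilde u-u)$. Hence $\|\tilde u\|_R^2\preceq\|u\|_R^2$.

By (F), the expected social cost under $\tilde u$ is at most $\mathbb E\,\bar c(\tilde z(t))$. Case (a) now gives the first statement. Case (b) gives the second, since $\mathbb E\,\bar c(\tilde z(t))\to\mathbb E\,\bar c(z_\infty(\bar u))$. ∎

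The theorem suggests the following design.

**Policy 1 (Convex constant policy).** Apply at all times the minimizer of $\bar J$ over $\mathcal U$.

This is a convex problem, because $z_\infty(u)$ is affine in $u$ and $\bar c$ is convex on the nonnegative orthant. For quadratic costs it is a convex quadratic program determined by the first two moments of $z_\infty(u)$. By Theorem 1, both Policy 1 and the best constant policy have loss at most $\rho\inf_\pi J(\pi)$.

**Remark 1 (Scope).** The first statement of Theorem 1 covers finite-horizon and discounted losses. The proof applies to any i.i.d. row-stochastic matrices $P(t)$. For diagonal $Q$, such as the weight $Q=I$ simulated in [1], it reduces to the elementary fact that feedback cannot lower the long-run loss of the MBCCP.

## 4 Adaptive policy design: approaching the bound with binary observations

### 4.1 Building blocks

All our examples have $\alpha>0$, $\eta^{\rm nc}=0$ and $u^{\max}=\mathbf 1-\eta^0$. They use two types of agent.

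- A *source* has $\lambda_s=0$, $\eta_s^0=0$ and a self-loop. It obeys $z_s(t+1)=d_s(t)$, where the policymaker chooses $d_s(t)=1-u_s(t)\in[0,1]$.
- A *follower* has $\eta_v^0=1$, so $u_v=d_v=0$. Unless stated otherwise, it has $\lambda_v=1$.

Every follower will have a path to a source, so Assumptions 1–3 hold. We write $v\to v'$ for $P_{vv'}=1$. If $\beta$ is the number of sources minus $b$, the budget constraint reads $\sum_sd_s(t)\ge b$.

Extend the meeting process to negative times and fix $t$. Let $\tau_1>\tau_2>\cdots$ be the meetings before $t$. The gaps $G_k=\tau_k-\tau_{k+1}$ are i.i.d. geometric, with $\mathbb P(G_k=1)=\alpha$. Every follower satisfies
$$
z_v(\tau_k)=\lambda_v^{G_k}\sum_{v'}P_{vv'}z_{v'}(\tau_{k+1}),\tag{3}
$$
and $z_v(t)=\sum_{v'}P_{vv'}z_{v'}(\tau_1)$ if $\lambda_v=1$. We use only a bounded range of indices $k$. The probability that one of these meetings precedes time 2 vanishes as $t\to\infty$, so that event does not affect long-run losses and we disregard it.

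A *collector* consists of sources $s_1,\dots,s_D$ and followers $r_1,\dots,r_D$. Agent $r_j$ gives weight $1/(D-j+1)$ to $s_j$ and the remaining weight to $r_{j+1}$. Iterating (3) gives
$$
z_{r_1}(\tau_k)=\frac1D\sum_{j=1}^Dd_{s_j}(\tau_{k+j}-1).\tag{4}
$$
The collector lets the policymaker meet the budget at every step while concentrating the resulting reluctance on selected meetings.

### 4.2 The network and the policy

Fix $p\ge2$ and $\alpha\in(0,1)$, and put $q=1-\alpha$. The construction has integer parameters $L,D,K$ and real parameters $\varepsilon,\gamma\in(0,1)$. Set $\Delta=D+3$ and $b=qD-D^{2/3}$, with $D$ large enough that $b>2$. The network has four parts.

1. A collector with $D$ sources.
2. Two further sources, called *clocks*. Each has one follower, its *witness*, which listens only to it.
3. For $i=1,\dots,L$, a path of followers $a_{i,1}\to\cdots\to a_{i,i\Delta}\to r_1$. The agents at positions $\Delta,2\Delta,\dots,i\Delta$ are *gates* and have $\lambda=\varepsilon$. We also write $a_{0,1}=r_1$.
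4. A *crowd* $C$ of $K$ followers. Each gives weight $\kappa\,\alpha^{-i/p}\varepsilon^{-i}$ to $a_{i,1}$ for $i=0,\dots,L$, where $\kappa$ normalizes the row.

We take $z(0)=0$, $R=\gamma I$ and
$$
c(w)=(\mathbf 1_C^\top w/K)^p+\gamma\mathbf 1^\top w .
$$
For $p=2$ this is the loss of [1] with the positive definite weight $Q=K^{-2}\mathbf 1_C\mathbf 1_C^\top+\gamma I$.

All members of the crowd have the same reluctance. By (3) and (4), it equals
$$
Z(t)=\kappa\sum_{i=0}^L\alpha^{-i/p}W_iX_i,\tag{5}
$$
where
$$
W_i=\prod_{l=1}^i\varepsilon^{G_{l\Delta}-1},\qquad X_i=\frac1D\sum_{j=1}^Dd_{s_j}(\tau_{i\Delta+1+j}-1).
$$

For small $\varepsilon$, path $i$ is effectively open only if $G_\Delta,\dots,G_{i\Delta}$ all equal 1. A constant input feeds all open paths at once. The following policy aims to feed only the longest open path. It can do so because the gap $G_{(i+1)\Delta}$ precedes the inputs that form $X_i$.

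**Policy 2 (Gap-triggered nudging).** At time $t$, proceed as follows.

- Set the clocks' pair of values $d(t)$ to a vector in $\{0,1\}^2$ that differs from both the clocks' and the witnesses' current pairs of refusals.
- Let $g_1,g_2,\dots$ be the gaps between consecutive meetings in $[1,t-1]$, most recent first. If there are at least $D$ gaps, and at least $b$ of $g_1,\dots,g_D$ exceed 1, set
$$
d_{s_j}(t)=1\{g_{D+1-j}\ge2\},\qquad j=1,\dots,D .
$$
Otherwise *fall back* to $d_{s_j}(t)=1$ for all $j$.

This policy respects the budget at every step. It is also a binary-feedback policy. Indeed, the reluctances of clocks and witnesses always lie in $\{0,1\}$, so their choices reveal them. The first rule makes the two pairs differ at every time $t\ge1$. Such a time $t$ is therefore a meeting exactly when the witnesses' pair changes between $t$ and $t+1$.

**Theorem 2 (Sharpness).** *Let $p\ge2$ be an integer, $\alpha\in(0,1)$, and*
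$$
0<\rho<\left(\frac{1-\alpha^{1/p}}{1-\alpha}+(1-\alpha)^{1/p}\right)^{-p}.
$$
*The parameters can be chosen so that Policy 2, denoted $\pi$, satisfies $J(\pi')\ge\rho J(\pi)>0$ for every schedule $\pi'$. Consequently,*
$$
\sup_\alpha\Gamma_p(\alpha)=\lim_{\alpha\uparrow1}\Gamma_p(\alpha)=p^p .
$$

*Proof.* Let $\chi_k=1\{G_k\ge2\}$. These are i.i.d. Bernoulli variables with mean $q$. Define
$$
F=\sum_{i=0}^L\alpha^{-i/p}W_i,\qquad F'=\sum_{i=0}^L\alpha^{-i/p}W_i\,\chi_{(i+1)\Delta}.
$$
The laws of $F$ and $F'$ do not depend on $D$.

*Step 1: schedules.* Put $d(t)=0$ for $t<0$. By (1), $Z(t)$ is a coordinate of $\sum_{k\ge0}\Pi_kB\,d(t-k-1)$. The law of $(\Pi_k)_k$ does not depend on $t$. For a schedule, we may thus compute all the moments $\mathbb EZ(t)^p$ with a single copy of this sequence.

Take horizons that attain the lower limit of $T^{-1}\sum_{t<T}\mathbb EZ(t)^p$ and along which the average of $d(t)$ converges to some $\bar d$. By Jensen's inequality and Fatou's lemma, that lower limit is at least the stationary value of $\mathbb EZ^p$ under the constant input $\bar d$.

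The clocks absorb at most 2 of the required total $b$, so this constant input has $X_i\ge(b-2)/D$. Hence (5) gives
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb EZ(t)^p\ge\Big(\kappa\,\frac{b-2}D\,\|F\|_p\Big)^p.\tag{6}
$$

*Step 2: Policy 2.* Consider the $j$-th input in $X_i$. It is chosen at time $\tau_m-1$, where $m=i\Delta+1+j$. Unless the policy falls back, there are two cases.

- If $G_m=1$, the last known meeting is $\tau_{m+2}$. Then $g_h=G_{m+1+h}$, and the input is $\chi_{(i+1)\Delta}$.
- If $G_m\ge2$, the last known meeting is $\tau_{m+1}$. Then $g_h=G_{m+h}$, and the input is $\chi_{(i+1)\Delta-1}$.

Let $f_i$ be the fraction of these $D$ inputs for which the policy falls back. We obtain
$$
X_i\le\chi_{(i+1)\Delta}+\xi_i+f_i,\qquad \xi_i=\chi_{(i+1)\Delta-1}\cdot\frac1D\sum_{j=1}^D\chi_{i\Delta+1+j}.
$$

The $D+1$ indices in $\xi_i$ are distinct and lie strictly between $i\Delta$ and $(i+1)\Delta$. The $\xi_i$ are thus identically distributed and jointly independent of $(W_0,\dots,W_L)$. Minkowski's inequality, applied conditionally on the $W_i$, gives
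$$
\Big\|\sum_i\alpha^{-i/p}W_i\xi_i\Big\|_p\le\|\xi_0\|_p\|F\|_p .
$$
By the law of large numbers, $\|\xi_0\|_p\to q^{1+1/p}$ as $D\to\infty$.

A fallback at time $\tau_m-1$ requires that $\chi_{m+1}+\dots+\chi_{m+D}$ or $\chi_{m+2}+\dots+\chi_{m+D+1}$ be less than $b$. By Chebyshev's inequality, this has probability at most $D^{-1/3}$. Thus $\mathbb Ef_i^p\le\mathbb Ef_i\le D^{-1/3}$. Since $W_i\le1$,
$$
\limsup_{t\to\infty}\|Z(t)\|_p\le\kappa\Big(\|F'\|_p+\|\xi_0\|_p\|F\|_p+D^{-1/(3p)}\sum_{i=0}^L\alpha^{-i/p}\Big).\tag{7}
$$
As $D\to\infty$, the ratio of the bound (7) to the $p$-th root of the bound (6) tends to
$$
\frac{\|F'\|_p}{q\|F\|_p}+q^{1/p}.\tag{8}
$$

*Step 3: the gates.* Let $\nu$ be the number of initial terms of $G_\Delta,G_{2\Delta},\dots$ that equal 1. Then $\mathbb P(\nu=i)=q\alpha^i$. As $\varepsilon\to0$, we have $W_i\to1\{\nu\ge i\}$ and $F'\to\alpha^{-\nu/p}1\{\nu\le L\}$. Bounded convergence gives
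$$
\lim_{\varepsilon\to0}\mathbb E(F')^p=q(L+1),\qquad
\lim_{\varepsilon\to0}\mathbb EF^p\ge q\sum_{i=0}^L\Big(\frac{1-\alpha^{(i+1)/p}}{1-\alpha^{1/p}}\Big)^p .
$$
Therefore
$$
\limsup_{L\to\infty}\ \lim_{\varepsilon\to0}\frac{\|F'\|_p}{\|F\|_p}\le1-\alpha^{1/p}.
$$

*Step 4: choice of parameters.* By Step 3, we can choose $L$ and then $\varepsilon$ so that (8) is less than $\rho^{-1/p}$. Next choose $D$ so that the bound (6) strictly exceeds $\rho$ times the $p$-th power of the bound (7). Neither bound depends on $K$ or $\gamma$.

Given $Z(t)$, the count $\mathbf 1_C^\top w(t)$ is binomial with parameters $K$ and $Z(t)$. The $p$-th power is convex and $p$-Lipschitz on $[0,1]$. Under any policy, the expected stage loss therefore lies between
$$
\mathbb EZ(t)^p\quad\text{and}\quad\mathbb EZ(t)^p+\frac p{2\sqrt K}+2\gamma n .
$$
Taking $K$ large and then $\gamma$ small gives $J(\pi')\ge\rho J(\pi)$. The budget also implies $J(\pi)\ge\gamma b>0$.

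Finally, the threshold for $\rho$ tends to $p^p$ as $\alpha\uparrow1$, while Theorem 1 gives $\Gamma_p(\alpha)\le p^p$ for all $\alpha$. ∎

For $p=2$, these networks allow binary feedback to improve on both the MBCCP and the oracle MPC by a factor arbitrarily close to 4.

## 5 Impact of the modeling and design choices

### 5.1 Impact of random meetings

We use the following result [10, Theorem 1.2]. Let $Y_1,\dots,Y_m$ be nonnegative random variables, and let $Y_1',\dots,Y_m'$ be independent with the same marginal laws. Then
$$
\mathbb E\Big(\sum_iY_i'\Big)^k\le\mathrm{Bell}_k\,\mathbb E\Big(\sum_iY_i\Big)^k .\tag{9}
$$

**Proposition 1 (Imitation at every step).** *Under Assumptions 1–3, $\Gamma_p(1)=\mathrm{Bell}_p$ for every integer $p\ge1$.*

*Proof.* Fix $\pi$, and take $T_j$ and $\bar u$ as in case (b). Let $z^0$ and $w^0$ be generated by the constant input $u^{\max}$, ignoring the budget, with the same $\omega$ and $\upsilon$. Then $z^0\le z$ and $w^0\le w$. For a group $S$, write
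$$
\mathbf 1_S^\top w=\mathbf 1_S^\top w^0+\sum_{v\in S}(w_v-w_v^0),
$$
and evaluate this identity at an independent uniform time $t<T_j$.

As $j\to\infty$, the law of the first term tends to that of $\mathbf 1_S^\top w^0_\infty$, where $w^0_\infty$ has the stationary law of $w^0$. The other terms are Bernoulli variables. By (1), their means tend to the entries of
$$
e=(I-\Lambda P)^{-1}B(u^{\max}-\bar u).
$$
Let the $Y_v'$ be independent Bernoulli variables with means $e_v$, independent of $(z_\infty^0,w_\infty^0)$. Passing to the limit in (9) gives
$$
\mathbb E\Big(\sum_{v\in S}(w^0_{\infty,v}+Y_v')\Big)^k\le\mathrm{Bell}_k\liminf_j\frac1{T_j}\sum_{t<T_j}\mathbb E(\mathbf 1_S^\top w(t))^k .
$$
Since $\alpha=1$, we have $z_\infty(\bar u)=z_\infty^0+e$. By (F), applied conditionally on $z_\infty^0$, the left side is at least the stationary value of $\mathbb E(\mathbf 1_S^\top w)^k$ under $\bar u$. Summing over $S$ and $k$, and bounding the effort as in Theorem 1, gives $J(\bar u)\le\mathrm{Bell}_pJ(\pi)$.

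For the converse, we embed the extremal example of [10]. Take a collector with $b=1$. A constant policy gives $z_{r_1}$ a stationary value $X\in[1/D,1]$. The periodic schedule
$$
d_{s_j}(t)=1\{t+j+1\equiv0\bmod D\}\tag{10}
$$
is feasible. By (4), it eventually gives $z_{r_1}(t)=1\{t\equiv0\bmod D\}$.

Attach followers $v_D\to\cdots\to v_1\to r_1$, and let the cost be the $p$-th power of their number of refusals. Under (10), exactly one of them refuses at each large time. Under a constant policy the count is binomial with parameters $D$ and $X\ge1/D$. At $X=1/D$ its $p$-th moment tends to $\mathrm{Bell}_p$ as $D\to\infty$, and the moment increases with $X$. Taking $R$ small completes the proof. ∎

### 5.2 Impact of the cost

**Proposition 2 (Negative weights).** *Even for $\alpha=1$ and no disturbance, a periodic schedule can beat the MBCCP by an arbitrarily large factor, for suitable networks and positive definite $Q,R$ with one negative pair of entries in $Q$.*

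*Proof.* Take the collector with $b=1$, and attach two followers $v,v'$ directly to $r_1$. Let $R=\gamma I$ and
$$
\|w\|_Q^2=D(w_v-w_{v'})^2+w_v^2+\gamma\,w^\top w .
$$
A constant policy has loss at least $2DX(1-X)+X$. This concave function is at least 1 at both ends of $[1/D,1]$, and hence throughout. Under (10) the two followers always agree, and the loss is at most $1/D+2\gamma n$. Take $D$ large and then $\gamma$ small. ∎

### 5.3 Impact of designing with mean inclinations

Let $m(u)=\mathbb Ez_\infty(u)$ and $\ell(m,u)=\|m\|_Q^2+\|u\|_R^2$. The proof of [1, Proposition 2] evaluates a constant policy by
$$
\hat J(u)=\ell(m(u),u)+\sum_vQ_{vv}\,m_v(u)\big(1-m_v(u)\big).
$$
Conditioning on $z_\infty(u)$ shows, however, that
$$
J(u)=\hat J(u)+\operatorname{tr}\big((Q-[Q])\operatorname{Cov}z_\infty(u)\big).
$$
The formula $\hat J$ is thus exact for diagonal $Q$. Under congestion, the omitted term can dominate the loss.

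**Proposition 3 (Mean-based designs).** *For every $\alpha\in(0,1)$ and $\rho>0$, there is an instance with a quadratic congestion cost and positive definite $Q,R$ in which the following holds. If $\hat u$ minimizes $\hat J$ over $\mathcal U$, each of these policies has loss at least $\rho\min_{u\in\mathcal U}J(u)$:*

1. *the constant policy $\hat u$;*
2. *the oracle MPC of [1, Policy 4], with its terminal constraint computed from $\hat u$, for any horizon and initial state for which it is feasible.*

*Proof.* Take two sources $s_1,s_2$ with $b=1$. Add a path $a_1\to\cdots\to a_L\to s_1$ of followers with $\lambda=1/2$, and a crowd $C$ of $K$ followers of $a_1$. Under a constant input, (3) shows that the stationary reluctance of the crowd is $d_{s_1}2^{-(G_1+\dots+G_L)}$.

Let $\phi=\mathbb E2^{-G_1}$ and $\psi=\mathbb E4^{-G_1}$. Since $G_1$ is not deterministic, $\psi>\phi^2$. Choose $K=\lceil\phi^{-L}\rceil$, $\gamma=1/(2n)$, $R=\gamma I$ and
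$$
c(w)=(K\phi^L)^{-2}(\mathbf 1_C^\top w)^2+12w_{s_2}+\gamma\mathbf 1^\top w .
$$
The constant input $(d_{s_1},d_{s_2})=(0,1)$ has $J\le13$. The input $(1,0)$ has $\hat J\le3$, so $\ell(m(\hat u),\hat u)\le\hat J(\hat u)\le3$.

The MPC minimizes a sum of terms $\ell$, subject to ending at $m(\hat u)$. Let $V_t\ge0$ be its optimal value. Shifting the optimal sequence and appending $\hat u$ gives a feasible sequence at the next step. This standard argument [1, 13] yields
$$
V_{t+1}\le V_t-\ell(\mathbb Ez(t),u(t))+3 .
$$
Under either policy, the upper limit of the time average of $\ell$ is therefore at most 3.

Now $\ell(\mathbb Ez(t),u(t))\ge12\,d_{s_2}(t-1)^2$. By Jensen's inequality, every limit point of the average input has $\bar d_{s_2}\le1/2$, and hence $\bar d_{s_1}\ge1/2$. Theorem 1 gives, for either policy $\pi$,
$$
J(\pi)\ge\tfrac14\bar J(\bar u)\ge\tfrac1{16}(\psi/\phi^2)^L .
$$
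This exceeds $13\rho$ for large $L$. ∎

Policy 1 retains the second moments, and stays within a factor 4 of the optimum on these instances too.

## 6 Concluding remarks

Under Assumptions 1–3, the worst-case value of feedback for quadratic congestion is exactly a factor 4, and for degree $p$ it is exactly $p^p$. Full observation of the state cannot exceed these factors, and binary observations suffice to approach them. Ignoring the correlations created by random meetings can instead cost an unbounded factor.

Three questions remain open. We have not determined $\Gamma_p(\alpha)$ for fixed $\alpha\in(0,1)$ and $p\ge2$. For general entrywise nonnegative $Q$, we know only that the best constant lies between 4 and 5. Finally, our extremal networks are large and directed, and smaller constants may hold under symmetric influence.

## References

[1] C. Ravazzi, V. Breschi, P. Frasca, F. Dabbene, M. Tanelli. Optimal policy design for repeated decision-making under social influence. arXiv:2503.03657, 2025.

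[2] N. E. Friedkin, E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology* 15, 1990.

[3] L. Piccinin, V. Breschi, C. Ravazzi, F. Dabbene, M. Tanelli. Optimal policy design for innovation diffusion: shaping today's incentives for transforming the future. arXiv:2511.19143, 2025.

[4] M. Alutto, Q. Xu, F. Dabbene, H. Ishii, C. Ravazzi. Model predictive control for coupled adoption-opinion dynamics. arXiv:2601.16722, 2026.

[5] H. S. Witsenhausen. Inequalities for the performance of suboptimal uncertain systems. *Automatica* 5, 1969.

[6] Y. Wang, S. Boyd. Performance bounds for linear stochastic control. *Systems & Control Letters* 58, 2009.

[7] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, M. Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.

[8] M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, E. D. Sontag. No switching policy is optimal for a positive linear system with a bottleneck entrance. arXiv:1905.08872, 2019.

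[9] V. H. de la Peña. Bounds on the expectation of functions of martingales and sums of positive RVs in terms of norms of sums of independent random variables. *Proceedings of the AMS* 108, 1990.

[10] K. Makarychev, M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. FOCS 2014; arXiv:1404.3248.

[11] D. L. Burkholder, B. J. Davis, R. F. Gundy. Integral inequalities for convex functions of operators on martingales. *Proceedings of the Sixth Berkeley Symposium*, vol. 2, 1972.

[12] A. M. Garsia. On a convex function inequality for martingales. *Annals of Probability* 1, 1973.

[13] D. Angeli, R. Amrit, J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Transactions on Automatic Control* 57, 2012.
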